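# Reconstruction of convex bodies from random normals by non-symmetric networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex body in $\mathbb R^{q+1}$ is determined, up to translation and scale, by the distribution of its outer normals. We ask how many independent samples from this distribution are needed to recover the body within Hausdorff distance $\delta$. For every $q\ge2$ we show that the answer is $\delta^{-q}$, up to a power of $\log(1/\delta)$. No smoothness or curvature is assumed. The sharp stability theorem for Minkowski's problem yields only $\delta^{-q\max(2,q/2)}$. Our proof bounds the error of this nonlinear problem by the sampling error of a network with a non-symmetric kernel. The same method shows that the surface tensors of rank at most $n$ determine a convex body within $n^{-1+\varepsilon}$, and the exponent $1$ cannot be increased.

## 1 Introduction

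Section 1.1 states the problem and reviews what is known about it. Section 1.2 uses a truncated cube to show where the known estimates lose accuracy, and describes our method. Section 1.3 is a guide to the remaining sections.

### 1.1 General introduction

A basic inverse problem of convex geometry is to find a body from its normals. Let $K\subset\mathbb R^{q+1}$ be a convex body. Its surface area measure $S_K$ assigns to a subset of the sphere $\mathbb S^q$ the area of the part of $\partial K$ whose outer normals lie in that subset. In computer vision it is called the extended Gaussian image. By Minkowski's theorem, $S_K$ determines $K$ up to translation.

Abdallah and Mérigot [1] studied the statistical form of this problem. One observes the outer unit normals $y_1,\dots,y_M$ at independent, uniformly distributed points of $\partial K$. The points themselves are not observed, and the total area is given in order to fix the scale. How large must $M$ be for $K$ to be recovered within Hausdorff distance $\delta$?

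The bounds known to us all pass through a stability estimate for Minkowski's problem. Such estimates are due to Diskant [8] and Hug and Schneider [11], among others. The one in [1] uses the distance
$$d_C(\mu,\mu')=\sup_N\Big|\int h_N\,d(\mu-\mu')\Big|,$$
where $h_N$ runs over the support functions of convex subsets of the unit ball. Recently, Böröczky, Machado and Ramos [2] bounded the Hausdorff distance by a multiple of $d_C(S_K,S_L)^{1/q}$, and this exponent is optimal. By Bronshtein's entropy bound [6], an empirical measure has $d_C$-error at most of order $M^{-\min(1/2,2/q)}$, up to a logarithm. The table lists the resulting sample sizes, with logarithms omitted.

| | in $\mathbb R^{q+1}$ | in $\mathbb R^3$ |
|---|---|---|
| Abdallah and Mérigot [1] | $\delta^{-(q+1)(q+4)/2}$ | $\delta^{-9}$ |
| consequence of [2] and [6] | $\delta^{-q\max(2,q/2)}$ | $\delta^{-4}$ |
| this paper, necessary and sufficient | $\delta^{-q}$ | $\delta^{-2}$ |

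To our knowledge, the correct exponent had not been determined for any $q\ge2$.

Our approach comes from Mhaskar's work on non-symmetric kernel networks [17]. He treats a rough function in three steps. The function is replaced by a smooth approximant. A "connection condition" writes the approximant as an integral against a kernel, which need not be symmetric. A concentration inequality and a finite net then control the random discretization of this integral in the uniform norm. We apply these steps with a rough convex body in place of a rough function, and with a kernel built from the body.

The results have the following features.

- They hold uniformly over all convex bodies with given bounds on the inradius and circumradius. Symmetry is not required.
- The estimator is the polytope that solves Minkowski's problem for the balanced empirical measure. It has no tuning parameter.
- The dependence on the confidence level is optimal as well.
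- The method also gives the optimal exponent for reconstruction from finitely many surface tensors, a problem studied by Kousholt and Kiderlen [15, 14].

### 1.2 Technical introduction

This section is motivation, and nothing in it is used in the proofs.

Cut a vertex off a cube at depth $\delta$. The new facet has area about $\delta^q$, so the surface area measure changes by about $\delta^q$ while the body moves by $\delta$. Thus the exponent $1/q$ in [2] cannot be improved. In this example, however, the whole perturbation falls on one very sensitive place. A sampling error does not behave like this. The area of the small facet is estimated with an error of about $(\delta^q/M)^{1/2}$, which is smaller than that area once $M\gg\delta^{-q}$.

To make use of the randomness, one would like a formula
$$h_L(x)-h_K(x)\approx\int\Gamma(x,y)\,d(S_L-S_K)(y),\tag{1.1}$$
where $\Gamma$ is the Green function of the linearized problem. When $S_L$ is an empirical measure, the right side is the error of a random network $\sum_jc_j\Gamma(x,y_j)$. There are three difficulties.

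1. For a general $K$ the linearized operator is degenerate. We therefore replace $K$ by a smooth body at distance about $\eta$.
2. The Green function is unbounded. We average it in the variable $y$ alone, over ellipsoids adapted to $K$. The resulting kernel is bounded, but in general not symmetric.
3. The problem is nonlinear, and $L$ is a polytope. We work with the exact secant operator between the smoothed versions of $K$ and $L$, and prove second derivative estimates whose constants do not depend on its ellipticity.

Theorem 3.1 is the rigorous substitute for (1.1).

### 1.3 Outline of the paper

Section 2 collects facts about convex bodies and defines the kernel. Section 3 contains a general comparison theorem, the resulting bound on the sample size, and the matching lower bound. Section 4 treats surface tensors. All proofs are in Section 5. Section 6 gives a summary and some open questions, and is followed by a list of symbols.

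## 2 Convex bodies

We fix notation in Section 2.1, describe the smoothing in Section 2.2, and construct the kernel in Section 2.3. Standard facts quoted without a reference can be found in [20].

### 2.1 Basic concepts

Fix an integer $q\ge2$ and numbers $0<r<R$. Let $\mathbb B$ be the unit ball of $\mathbb R^{q+1}$, and let $\mathcal K$ be the class of convex bodies $K$ with $r\mathbb B\subset K\subset R\mathbb B$. We measure errors by the Hausdorff distance modulo translations,
$$d_H(K,L)=\min_z\|h_K-h_{L+z}\|_\infty .$$
Integrals and uniform norms are over $\mathbb S^q$ unless indicated otherwise, and $dx$ is its area measure.

**The constant convention.** The letters $c,c_1,\dots$ stand for positive numbers that depend only on $q,r,R$ and on a fixed order of differentiation or a fixed $\varepsilon$. They may change from line to line. We write $A\lesssim B$ for $A\le cB$, and $A\sim B$ when both $A\lesssim B$ and $B\lesssim A$.

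Minkowski's theorem says that a finite measure on $\mathbb S^q$ is the surface area measure of a convex body exactly when it has barycenter $0$ and is not supported on a great subsphere. The measure $S_K$ depends weakly continuously on $K$, and $S_K+S_L\le S_{K+L}$. Cauchy's projection formula gives
$$\int|z\cdot y|\,dS_K(y)\sim|z|,\qquad K\in\mathcal K.\tag{2.1}$$
We need the following qualitative form of stability; see [11] and [20, Chapter 8].

**Proposition 2.1.** *For every $t>0$ there is $t'>0$ with the following property. Let $K\in\mathcal K$, and let $L$ be a convex body such that $|\int f\,d(S_K-S_L)|\le t'$ for all $1$-Lipschitz $f$ with $|f|\le1$. Then $d_H(K,L)\le t$.*

For a function $F$ on $\mathbb S^q$, we also write $F$ for its positively homogeneous extension of degree one. Let $D^2F(x)$ be the restriction to $x^\perp$ of the Hessian of this extension. A body $N$ is *regular* if $h_N\in C^5$ and $D^2h_N>0$. In that case $dS_N=\det D^2h_N\,dx$.

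Let $\mathsf{Det}$ be the mixed discriminant of $q$ symmetric matrices, and put $C:X=\operatorname{tr}(CX)$. Given $B_2,\dots,B_q$, define the symmetric matrix $C$ by $C:X=\mathsf{Det}(X,B_2,\dots,B_q)$. On positive semidefinite arguments, $C$ is positive semidefinite and increasing in each argument. If all $B_i$ equal $B$, then $qC$ is the cofactor matrix $\operatorname{cof}B$.

For $H>0$, let $|X|_H$ be the least $t$ with $-tH\le X\le tH$. Monotonicity gives
$$|\operatorname{cof}B:X|\le q\,|X|_H\det W\qquad\text{if }0\le B\le W\text{ and }H\le W.\tag{2.2}$$

For $C^3$ functions, $\int F_0\,\mathsf{Det}(D^2F_1,\dots,D^2F_q)\,dx$ is symmetric in $F_0,\dots,F_q$. The field $C$ associated with $B_i=D^2F_i$ is divergence free. Hence, with $\nabla g$ the gradient on the sphere,
$$\int hg_1\;C:D^2(hg_2)\,dx=\int g_1g_2\,h\;C:D^2h\,dx-\int h^2\,C\nabla g_1\cdot\nabla g_2\,dx.\tag{2.3}$$

### 2.2 Smooth approximation

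Throughout the paper,
$$p\text{ is a positive integer},\qquad\eta=1/p\le\eta_0,\qquad\ell=\log(1/\eta),$$
where $\eta_0=\eta_0(q,r,R)$ is sufficiently small.

**Definition 2.1.** The body $K_\eta$ is defined by
$$h_{K_\eta}(x)=Z_K(x)+\eta|x|,\qquad Z_K(x)=\Big(\frac1{|K|}\int_K(x\cdot y)_+^p\,dy\Big)^{1/p}.$$

The function $Z_K$ is a one-sided form of the support function of the $L_p$ centroid body of Lutwak and Zhang [16]. The body $K_\eta$ is regular, and $D^2h_{K_\eta}\ge\eta I$.

For a smooth support function $h$, with Hessian $h''$ in $\mathbb R^{q+1}$, put
$$\|\xi\|_{h,x}^2=p\,h''(x)[\xi,\xi]+|\xi|^2 .$$
The *cell* with center $x\in\mathbb S^q$ and radius $t$ is
$$Q_h(x,t)=\Big\{\frac{x+\xi}{|x+\xi|}:\ \xi\perp x,\ \|\xi\|_{h,x}<t\Big\}.$$
We omit the subscript $h$ when it is clear from the context.

### 2.3 Asymmetric kernels

Let $K\in\mathcal K$, $h_0=h_{K_\eta}$ and $H_0=D^2h_0$. Define
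$$\mathcal DF=2qF/h_0-H_0^{-1}:D^2F .$$
By (2.3),
$$\int h_0\varphi\,\mathcal D(h_0g)\,dS_{K_\eta}=\int\big(q\,h_0\,g\varphi\det H_0+h_0^2\operatorname{cof}H_0\nabla g\cdot\nabla\varphi\big)dx.\tag{2.4}$$
Thus $\mathcal D$ is an elliptic operator, self-adjoint and positive definite in $L^2(S_{K_\eta})$.

Put $\tau=\ell^{-q-4}$. Let $\sigma F(y)$ be the mean of $F(y+\xi)$ over the ellipsoid $\{\xi\perp y:\|\xi\|_{h_0,y}<\tau\}$. There is a bounded function $\kappa_y\ge0$, vanishing outside $Q_{h_0}(y,\tau)$, such that $\sigma F(y)=\int F\kappa_y\,dS_{K_\eta}$ for all $F$.

**Definition 2.2.** The *kernel of $K$ at scale $\eta$* is $G_\eta(x,y)=(\mathcal D^{-1}\kappa_y)(x)$.

This kernel is continuous. Self-adjointness of $\mathcal D$ gives the analogue of the connection condition of [17]:
$$\sigma F(y)=\int G_\eta(x,y)\,\mathcal DF(x)\,dS_{K_\eta}(x),\qquad F\in C^2(\mathbb S^q).\tag{2.5}$$

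**Example 2.1.** For a ball centered at the origin, $\mathcal D$ is a multiple of $q-\Delta_{\mathbb S^q}$. The cell $Q(x,t)$ is a cap of radius about $t\sqrt\eta$, and $G_\eta$ is a zonal function. For a general body the shape of the cells varies with $y$, and $G_\eta$ need not be symmetric.

## 3 Main results

The first theorem is deterministic. It reduces the comparison of two nearby bodies to the uniform norm of a network error.

**Theorem 3.1.** *Let $K\in\mathcal K$, and let $L$ be a convex body with $\|h_K-h_L\|_\infty\le\eta\ell^{q+3}$. Suppose that $dS_L=w\,d\mu$, where $\mu$ is a positive measure and $|w-1|\le\eta$. Put*
$$U_\eta(x)=\int G_\eta(x,y)\,d(\mu-S_K)(y).$$
*Then*
$$d_H(K,L)\lesssim\eta\,\ell^{q+2}+\ell\,\|U_\eta\|_\infty .\tag{3.1}$$

**Remark 3.1.** If $\|U_\eta\|_\infty\le\eta$, the conclusion improves on the hypothesis by a factor of order $\ell$. The theorem can then be applied again at scale $\eta/2$.

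We now define the estimator. Let $\mathsf a=S_K(\mathbb S^q)$, and let $y_1,\dots,y_M$ be independent with law $S_K/\mathsf a$. The empirical measure does not usually have barycenter $0$, so we balance it. Put
$$\theta=\Big(\sum_{j=1}^My_jy_j^T\Big)^{-1}\sum_{j=1}^My_j .$$
If the inverse exists and $|\theta|<1$, Minkowski's theorem provides a polytope $\widehat K_M$ with
$$S_{\widehat K_M}=\frac{\mathsf a}M\sum_{j=1}^M(1-\theta\cdot y_j)\,\delta_{y_j}.$$
Otherwise we set $\widehat K_M=\mathbb B$.

**Theorem 3.2.** *There are $\gamma=\gamma(q)$ and $c=c(q,r,R)$ with the following property. If $K\in\mathcal K$, $0<\delta,\epsilon\le1/2$, and*
$$M\ge c\,\delta^{-q}\big(\log(1/\delta)\big)^{\gamma}\log(1/\epsilon),\tag{3.2}$$
*then $\mathsf{Prob}\big(d_H(K,\widehat K_M)>\delta\big)\le\epsilon$.*

No method can do with fewer samples, apart from the power of $\log(1/\delta)$.

**Theorem 3.3.** *Let $r\le1/2$ and $R\ge q+3$, and let $\delta>0$ be sufficiently small. For every estimator $\widetilde K$ based on $\mathsf a,y_1,\dots,y_M$, there is a polytope $K\in\mathcal K$ such that*
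$$\mathsf{Prob}\big(d_H(K,\widetilde K)>\delta\big)\ge\tfrac12\exp(-cM\delta^q).$$

**Remark 3.2.** The proof of Theorem 3.3 also applies if the sampled boundary points are revealed together with their normals. In the worst case, therefore, knowing the positions saves at most a logarithmic factor.

## 4 Surface tensors

The surface tensor of $K$ of rank $j$ is a multiple of $\int y^{\otimes j}dS_K(y)$. Knowing these tensors for $j\le n$ is the same as knowing the integrals against $S_K$ of all spherical polynomials of degree at most $n$.

Kousholt and Kiderlen [15, 14] proved that such data determine $K$ within a negative power of $n$, with an exponent of order $1/q$. Combining [2] with Jackson's theorem gives the bound $n^{-1/q}$. The optimal exponent turns out not to depend on the dimension.

**Theorem 4.1.** (a) *Let $\varepsilon>0$ and $n\ge1$. If $K,L\in\mathcal K$ have the same surface tensors of all ranks $j\le n$, then*
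$$d_H(K,L)\lesssim n^{-1+\varepsilon}.$$
(b) *Let $r\le1/2$ and $R\ge q+3$. For every $n\ge1$ there are such bodies $K,L\in\mathcal K$ with $d_H(K,L)\gtrsim n^{-1}$.*

## 5 Proofs

Lemmas 5.1–5.3 describe the smoothed bodies and regularize test functions on their cells. Lemmas 5.4–5.6 give a uniform estimate for the secant operator, and Corollary 5.1 transfers it to rough bodies. Theorem 3.1 follows from this and (2.5). Lemma 5.7 then supplies the bounds on the kernel needed for sampling.

Until the end of the proof of Theorem 3.1, we assume that $K\in\mathcal K$ and $\|h_K-h_L\|_\infty\le\delta_0$, where $\delta_0=\delta_0(q,r,R)$ is small. We write $h_0=h_{K_\eta}$ and $h_1=h_{L_\eta}$. In Lemmas 5.1–5.3, $h$ denotes either $h_0$ or $h_0+h_1$, and $H=D^2h$.

The first lemma derives self-concordance from log-concavity, in the manner of Bubeck and Eldan [7].

**Lemma 5.1.** (a) *We have $\|h_K-h_0\|_\infty+\|h_L-h_1\|_\infty\lesssim\eta\ell$.*

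(b) *For $x\in\mathbb S^q$ we have $|\xi|\le\|\xi\|_x\lesssim|\xi|/\eta$. There is a constant $\rho_0\in(0,1/4)$ such that*
$$\tfrac12\|\cdot\|_x\le\|\cdot\|_{x+\xi}\le2\|\cdot\|_x\qquad\text{whenever }\|\xi\|_x\le2\rho_0 .\tag{5.1}$$

*Proof.* (a) Write $Z=Z_K$. Clearly $Z\le h_K$. Given $x\in\mathbb S^q$, let $y_0\in K$ maximize $x\cdot y$. The set $(1-\eta)y_0+\eta K\subset K$ has volume $\eta^{q+1}|K|$, and $x\cdot y\ge h_K(x)-2R\eta$ on it. Hence
$$Z(x)\ge\eta^{(q+1)\eta}\big(h_K(x)-2R\eta\big)\ge h_K(x)-c\eta\ell .$$
The same argument applies to $L$.

(b) Let $1/2\le|x|\le2$, so that $Z(x)\sim1$. For $0\le i\le4$ put $J_i=|K|^{-1}\int_K(x\cdot y)_+^{p-i}dy$. We have $J_0\le(2R)^iJ_i$, and Jensen's inequality gives $J_i\le J_0Z(x)^{-i}$. So $J_i\sim J_0$.

Write $\xi=\zeta+tx$ with $Z'(x)\zeta=0$. Then $|t|+|\zeta|\lesssim|\xi|$. Put $I_i=|K|^{-1}\int_K(\zeta\cdot y)^i(x\cdot y)_+^{p-i}dy$. Since $I_1=0$, Taylor's formula gives
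$$Z''[\zeta,\zeta]=(p-1)Z\,I_2/J_0,\qquad Z'''[\zeta,\zeta,\zeta]=(p-1)(p-2)Z\,I_3/J_0 .$$
By homogeneity, $Z''[\xi,\xi]=Z''[\zeta,\zeta]$ and $Z'''[\xi,\xi,\xi]=Z'''[\zeta,\zeta,\zeta]-3tZ''[\zeta,\zeta]$. In particular $Z''\lesssim pI$, which proves the first assertion.

The probability density proportional to $(x\cdot y)_+^{p-3}1_K(y)$ is log-concave. By Borell's lemma [5, Section 2.4], the $L^3$ norm of a linear function for such a density is at most a universal multiple of its $L^1$ norm. Together with the Schwarz inequality, this gives
$$|I_3|/J_3\lesssim(I_2J_4/J_3^2)^{3/2}.$$
It follows that $\Psi=ph+|x|^2/2$, whose Hessian is $\|\cdot\|_x^2$, satisfies $|\Psi'''[\xi,\xi,\xi]|\lesssim\|\xi\|_x^3$. By polarization, $|\Psi'''[\xi,\zeta,\zeta]|\lesssim\|\xi\|_x\|\zeta\|_x^2$ for all $\xi,\zeta$. Along a segment $x+s\xi$ we therefore have
$$\Big|\frac d{ds}\|\xi\|_{x+s\xi}^{-1}\Big|\lesssim1,\qquad\Big|\frac d{ds}\log\|\zeta\|_{x+s\xi}\Big|\lesssim\|\xi\|_{x+s\xi}.$$
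Integrating these two inequalities in turn proves (5.1) for small $\rho_0$. ∎

We record some consequences. The *chart at $x$* is the map $\xi\mapsto x+\xi$ on $x^\perp$, in coordinates orthonormal for $\|\cdot\|_x$. Linear functions on $\mathbb R^{q+1}$ are exactly the affine functions in the chart.

Let $y=(x+\xi)/|x+\xi|\in Q(x,\rho_0)$. Then $\|y-x\|_x$ and $\|\xi\|_x$ agree within a factor $2$, so (5.1) applies to $y$. Since $pH\ge I$, taking determinants gives $\det H(y)\sim\det H(x)$. Thus, for $t\le\rho_0$,
$$\int_{Q(x,t)}\det H\sim t^qa(x),\qquad\text{where }\ a(x)=\eta^{q/2}\sqrt{\det H(x)}\ge\eta^q .\tag{5.2}$$

At $x+\xi$, the Hessians of homogeneous functions of degree one are forms on $\mathbb R^{q+1}/\mathbb Ry$. Give this space the quotient norm of $\|\cdot\|_y$. On $y^\perp$ the square of this norm is comparable to $pH(y)$. For $\zeta\in x^\perp$ the norm is comparable to $\min_t(\|\zeta-t\xi\|_x^2+t^2)^{1/2}\sim\|\zeta\|_x$. Hence, in the chart at $x$,
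$$\operatorname{Hess}h\sim\eta I,\qquad|\operatorname{Hess}F|\sim\eta\,|D^2F(y)|_{H(y)} .\tag{5.3}$$

Next we use the standard covering for a slowly varying metric [10, Section 1.4]. Let $\rho=\rho_0/1000$, and choose a maximal set $\{x_j\}\subset\mathbb S^q$ with $\|x_i-x_j\|_{x_j}\ge\rho/16$ for $i\ne j$. Put
$$Q_j=Q(x_j,\rho),\qquad Q_j^*=Q(x_j,50\rho),\qquad a_j=a(x_j).$$
By (5.1), the cells $Q(x_j,\rho/4)$ cover the sphere, and any cell $Q(y,\rho)$ that meets $Q_j$ lies in $Q_j^*$. A comparison of areas shows that each $Q_j^*$ meets boundedly many $Q_i^*$.

Transition maps between the charts of neighboring cells are projective, and have bounded derivatives by (5.1). Normalizing one fixed bump function in each chart therefore gives a smooth partition of unity $\{\chi_j\}$ on the sphere, with $\operatorname{supp}\chi_j\subset Q_j$. Its derivatives of any fixed order are uniformly bounded in these charts.

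**Lemma 5.2.** *Let $\Lambda\ge1$ and $k\in\{1,2\}$. If $N$ is a convex body with $\|h_N-kh\|_\infty\le\Lambda\eta$, then*
$$S_N\big(Q(x,\rho_0/2)\big)\lesssim\Lambda^qa(x),\qquad x\in\mathbb S^q .$$

*Proof.* By (5.3), the convex function $\xi\mapsto h_N(x+\xi)$ on $x^\perp$ is within $c\Lambda\eta$ of an affine function for $\|\xi\|_x<\rho_0$. Its subgradients at points with $\|\xi\|_x<\rho_0/2$ therefore lie in a ball of radius $c\Lambda\eta$ for the dual norm. This ball has volume $\sim(\Lambda\eta)^q\det(pH(x))^{1/2}=\Lambda^qa(x)$.

These subgradients are the projections onto $x^\perp$ of the points of $\partial N$ having a normal in the cell. On that part of $\partial N$, the projection reduces area by a factor of at most $2$. ∎

For $F\in W^{2,2}(\mathbb S^q)$ put
$$|||F|||=\int\big(|F|+|D^2F|_H\big)\det H\,dx .$$

**Lemma 5.3.** *For every $F\in W^{2,2}(\mathbb S^q)$ there is $F^\flat\in C^\infty(\mathbb S^q)$ such that*
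$$\int|F-F^\flat|\det H\,dx\lesssim\eta\,|||F|||,\tag{5.4}$$
$$\sum_ja_j\sup_{Q_j}\big(|F^\flat|+|D^2F^\flat|_H\big)\lesssim|||F|||,\tag{5.5}$$
$$\|F^\flat\|_{C^m}\lesssim\eta^{-m-q}\,|||F|||\quad\text{for each fixed }m.\tag{5.6}$$

*Proof.* Let $b_j$ be the mean of $|F|+|D^2F|_H$ over $Q_j^*$. Then $\sum_ja_jb_j\lesssim|||F|||$. The second order $L^1$ Poincaré inequality on a ball, together with (5.3), gives a linear function $\lambda_j$ such that the mean of $|F-\lambda_j|$ over $Q_j^*$ is $\lesssim\eta b_j$. Put $F^\flat=\sum_j\chi_j\lambda_j$. Then (5.4) is immediate.

If $Q_i$ meets $Q_j$, then $Q_j\subset Q_i^*$, so the mean of $|\lambda_i-\lambda_j|$ over $Q_j$ is $\lesssim\eta(b_i+b_j)$. The same bound therefore holds for the coefficients of this affine function in the chart at $x_j$. Likewise, the coefficients of $\lambda_j$ are $\lesssim b_j$.

On $Q_j$ we have $F^\flat=\lambda_j+\sum_i\chi_i(\lambda_i-\lambda_j)$. Each chart derivative of the last sum is $\lesssim\eta\sum_ib_i$, where $i$ runs over the cells meeting $Q_j$. Now (5.5) follows from (5.3). Finally, (5.6) follows from $\|\xi\|_x\lesssim|\xi|/\eta$ and $b_j\lesssim\eta^{-q}|||F|||$. ∎

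The next lemma replaces uniform ellipticity. Its proof is a form of the one-dimensional Brascamp–Lieb argument [4]. The weight in (5.7) takes care of the cases of equality in that argument.

**Lemma 5.4.** *There are $\vartheta,c_1,c_2>0$, depending only on $q$, with the following property. Let $H_0,H_1$ be positive definite $q\times q$ matrices, and put*
$$H_s=(1-s)H_0+sH_1,\qquad H=H_0+H_1,\qquad A=\int_0^1\operatorname{cof}H_s\,ds .$$
*Then for every symmetric $X$,*
$$|X|_H^2\det H\le c_1\frac{(A:X)^2}{\det H}-c_2\int_0^1\big(1+\vartheta s(1-s)\big)\mathsf{Det}(X,X,H_s,\dots,H_s)\,ds .\tag{5.7}$$

*Proof.* By congruence and scaling we may assume $H=I$ and $|X|_I=1$. We allow all $0\le H_0\le I$, so that the set of pairs $(H_0,X)$ is compact. Let $\Phi(s,t)=\det(H_s+tX)$. With derivatives taken at $t=0$, put
$$\alpha_0=\int_0^1\Phi_t\,ds=A:X,\qquad\alpha_1=\int_0^1\Phi_{tt}\,ds,\qquad\alpha_2=\int_0^1s(1-s)\Phi_{tt}\,ds .$$
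We claim that $\alpha_0=0$ implies $\alpha_1\le0$, and that $\alpha_0=\alpha_1=0$ implies $\alpha_2<0$.

Suppose $\alpha_0=0$. Let $d(s)=\det H_s$, which is positive on $(0,1)$, and let $\phi(s)=d(s)^{-1}\int_0^s\Phi_t$. Diagonalizing $H_0$ shows that, where $d$ vanishes to order $j\ge1$ at an endpoint, $\Phi_t$ vanishes to order at least $j-1$. So $\phi$ is smooth on $[0,1]$, and $\phi d$ vanishes at both endpoints.

Let $Y=X-\phi(s)(H_1-H_0)$. Since $\Phi_t=(\phi d)'$, we have $\operatorname{tr}(H_s^{-1}Y)=\phi'$. The second derivative of the determinant at $H_s$ in the direction $Y$ is
$$\Phi_{tt}-2\phi(\phi d)''+\phi^2d''=d\,\big(\phi'^2-\operatorname{tr}[(H_s^{-1}Y)^2]\big).$$
This rearranges to
$$\Phi_{tt}=(\phi^2d)''-d\,\phi'^2-d\operatorname{tr}[(H_s^{-1}Y)^2].\tag{5.8}$$

At an endpoint, $(\phi^2d)'=\phi^2d'$, and either $\phi=0$ or $d=0$. Since $d\ge0$, this quantity is nonnegative at $0$ and nonpositive at $1$. Integration of (5.8) gives $\alpha_1\le0$.

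If also $\alpha_1=0$, then $\phi$ is constant and $Y=0$. As $X\ne0$, the constant is nonzero, so $d(0)=d(1)=0$. Then $\Phi_{tt}=\phi^2d''$, and $\alpha_2=-2\phi^2\int_0^1d<0$. The claim is proved.

By compactness, for small $\vartheta>0$ we have $\alpha_1+\vartheta\alpha_2<0$ on the set $\{\alpha_0=0\}$. By compactness again, $c\alpha_0^2-(\alpha_1+\vartheta\alpha_2)$ has a positive minimum when $c$ is large. Since $\Phi_{tt}=q(q-1)\mathsf{Det}(X,X,H_s,\dots,H_s)$, this is (5.7). ∎

From now on $h=h_0+h_1$, $u=h_1-h_0$ and $H_i=D^2h_i$ for $i=0,1$. We define $H_s$, $H$ and $A$ pointwise as in Lemma 5.4. Since $H_s\le H$, and $H_s\ge H/4$ for $1/4\le s\le3/4$, we have $A\sim\operatorname{cof}H$. The *secant operator* $\mathcal LF=A:D^2F$ is symmetric in $L^2(dx)$, annihilates linear functions, and satisfies
$$\mathcal Lu=\det H_1-\det H_0 .\tag{5.9}$$

Put $d\nu=h\,\mathcal Lh\,dx$, so that $d\nu\sim\det H\,dx$. In Lemmas 5.5 and 5.6, norms and orthogonality refer to $\nu$. Define
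$$\Delta g=\frac{\operatorname{div}(h^2A\nabla g)}{h\,\mathcal Lh},\qquad\mathcal E(g)=\int h^2A\nabla g\cdot\nabla g\,dx,\qquad\mathcal N(g)=\mathcal E(g)+\|g\|_2^2 .$$
Then $\Delta$ is self-adjoint, and $\mathcal L(hg)=(\Delta g+g)\mathcal Lh$. In particular, $\Delta+1$ annihilates the space $\mathcal Z$ of functions $(z\cdot x)/h(x)$.

If each of $B_2,\dots,B_q$ is $H$ or one of the $H_s$, then (2.3) and the Schwarz inequality give
$$\Big|\int hg_1\,\mathsf{Det}\big(D^2(hg_2),B_2,\dots,B_q\big)\,dx\Big|\lesssim\mathcal N(g_1)^{1/2}\mathcal N(g_2)^{1/2}.\tag{5.10}$$

For a single body, $\Delta$ is the Hilbert–Brunn–Minkowski operator. In that case, part (b) of the next lemma comes from the Bochner formulas of Shenfeld and van Handel [21] and Milman [18]. The use of Reilly's formula in part (c) follows Kolesnikov and Milman [13]; see also [22].

**Lemma 5.5.** (a) *For $g\in W^{1,2}$, we have $\|g\|_{2q/(q-1)}^2\lesssim\mathcal N(g)$.*

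(b) *For $g\in W^{2,2}$, we have $\big\||D^2(hg)|_H\big\|_2\lesssim\|\Delta g\|_2+\|g\|_2$.*

(c) *The operator $\Delta+1$ is invertible on $\mathcal Z^\perp$, and its inverse has norm $\lesssim1$ in $L^2(\nu)$.*

*Proof.* (a) Transfer $g$ by the Gauss map to $\Sigma=\partial(K_\eta+L_\eta)$. The area element is $\det H\,dx$, the tangential gradient is $\nabla_\Sigma g=H^{-1}\nabla g$, and the sum of the principal curvatures is $\varkappa=\operatorname{tr}H^{-1}$. Since $|\nabla_\Sigma g|^2\le\varkappa\,H^{-1}\nabla g\cdot\nabla g$,
$$\int_\Sigma|g||\nabla_\Sigma g|\lesssim\mathcal E(g)^{1/2}\Big(\int_\Sigma\varkappa g^2\Big)^{1/2}.$$
The tangential part of the position vector $y$ has divergence $q-h\varkappa$. Therefore
$$\int_\Sigma h\varkappa g^2=q\int_\Sigma g^2+2\int_\Sigma g\,\nabla_\Sigma g\cdot y .$$
Together these give $\int_\Sigma\varkappa g^2\lesssim\mathcal N(g)$, and then $\|g^2\|_{W^{1,1}(\Sigma)}\lesssim\mathcal N(g)$. Radial projection from $\Sigma$ to the sphere is uniformly bi-Lipschitz. The embedding $W^{1,1}\subset L^{q/(q-1)}$ now proves (a).

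(b) By density we may assume that $F=hg$ is smooth. Apply (5.7) with $X=D^2F$, multiply by $h$, and integrate. The first term on the right contributes at most $c\|\Delta g+g\|_2^2$. For the second, symmetry gives
$$\int h\,\mathsf{Det}(D^2F,D^2F,H_s,\dots,H_s)\,dx=\int F\,\mathsf{Det}(D^2F,H,H_s,\dots,H_s)\,dx .$$
By (5.10), this is at most $c\,\mathcal N(g)$ in absolute value. Finally, $\mathcal E(g)\le\|g\|_2\|\Delta g\|_2$.

(c) Fix $s$, and let $N=(1-s)K_\eta+sL_\eta$. We first prove that, for smooth $F$,
$$-\int F\operatorname{cof}H_s:D^2F\,dx\ge c\min_z\int(F-z\cdot x)^2dS_N-c_1\Big(\int F\,dS_N\Big)^2 .\tag{5.11}$$
Subtracting a multiple of $h_N$ reduces this to the case $\int F\,dS_N=0$. Regard $F$ as a function on $\partial N$, and let $\psi$ be harmonic in $N$ with normal derivative $F$. Let $\mathrm{II}=H_s^{-1}$ be the second fundamental form. Reilly's formula states that
$$-\int_N|\psi''|^2=\int_{\partial N}\Big(F^2\operatorname{tr}\mathrm{II}-2\nabla_{\partial N}F\cdot\nabla_{\partial N}\psi+\mathrm{II}(\nabla_{\partial N}\psi,\nabla_{\partial N}\psi)\Big).$$
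Completing the square, we see that the right side is at least
$$\int_{\partial N}\Big(F^2\operatorname{tr}\mathrm{II}-\mathrm{II}^{-1}(\nabla_{\partial N}F,\nabla_{\partial N}F)\Big)=\int F\operatorname{cof}H_s:D^2F\,dx .$$
The body $N$ is uniformly bi-Lipschitz to a ball. If $z$ is the mean of $\nabla\psi$ over $N$, the Poincaré and trace inequalities give
$$\int_N|\psi''|^2\gtrsim\int_{\partial N}|\nabla\psi-z|^2\ge\int(F-z\cdot x)^2dS_N .$$
This proves (5.11), which extends to $W^{2,2}$ by density.

Now let $F=hg$, with $g$ orthogonal to $\mathcal Z$ and to the constants. Then $\int F\mathcal Lh\,dx=0$. We have
$$\frac{\mathcal Lh}{2q}=\int_0^1\mathsf{Det}(H_{1/2},H_t,\dots,H_t)\,dt,\qquad H_s-H_t=(s-t)D^2u .$$
Replacing the arguments of $\mathsf{Det}$ by $H_s$ one at a time, and using (5.10), we obtain
$$\Big(\int F\det H_s\,dx\Big)^2\lesssim\mathcal N(g)\,\mathcal N(u/h).$$
By (5.9), $\mathcal N(u/h)=2\|u/h\|_2^2-\int u\,\mathcal Lu\,dx\lesssim\|u\|_\infty$.

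For $1/4\le s\le3/4$ we have $S_N\sim\nu$, so the minimum in (5.11) is $\gtrsim\|g\|_2^2$. Integrating (5.11) over $s$ gives
$$\mathcal E(g)-\|g\|_2^2\ge c\|g\|_2^2-c_1\|u\|_\infty\mathcal N(g).$$
When $\delta_0$ and $\eta_0$ are small, so is $\|u\|_\infty$, and we get $\mathcal E(g)\ge(1+c)\|g\|_2^2$. The spectrum of $\Delta+1$ on $\mathcal Z^\perp$ therefore lies in $\{1\}\cup(-\infty,-c]$. ∎

To pass from $L^2$ to the uniform norm, we use an obstacle problem in place of a Calderón–Zygmund decomposition. We take this device from Ouyang, Spector and Stockdale [19], who used it for Riesz transforms.

**Lemma 5.6.** *Suppose that $|\int F\mathcal Lu\,dx|\le\beta\,|||F|||$ for all $F\in W^{2,2}$. Then $d_H(K_\eta,L_\eta)\lesssim\beta\ell+\eta$.*

*Proof.* Choose $z$ so that $v=(u-z\cdot x)/h$ lies in $\mathcal Z^\perp$. By (2.1), $|z|\lesssim1$, so $v$ has a bounded Lipschitz constant. The hypothesis says that
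$$\Big|\int v\,(\Delta g+g)\,d\nu\Big|\le\beta\,|||hg|||,\qquad g\in W^{2,2}.\tag{5.12}$$
Take $g=(\Delta+1)^{-1}v$. Lemma 5.5(b) and (c) give $|||hg|||\lesssim\|v\|_2$, and hence $\|v\|_2\lesssim\beta$.

For $m>0$ define
$$\Theta(m)=\sup\Big\{\Big|\int vf\,d\nu\Big|:\ 0\le f\le1/m,\ \int f\,d\nu\le1\Big\}.$$
By the Schwarz inequality, $\Theta(m)\lesssim\beta m^{-1/2}$. We claim that, for $m\le1$,
$$\Theta(m)\le\Theta(2m)+c\beta+c\,m^{1/q}\|v\|_\infty .\tag{5.13}$$

Let $f$ be admissible for $\Theta(m)$. Let $g$ minimize $\frac12\mathcal N(g)-\int(f-\frac1{2m})g\,d\nu$ among nonnegative functions in $W^{1,2}$. By the regularity theorem for the obstacle problem [12, Chapter IV], $g\in W^{2,2}$ and
$$g-\Delta g\ge f-\tfrac1{2m},$$
with equality almost everywhere on $\Omega=\{g>0\}$. We use this regularity only qualitatively. The first and second derivatives of $g$ vanish almost everywhere outside $\Omega$.

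Put $f_1=f-(g-\Delta g)$. Then $f_1\le1/(2m)$, with equality on $\Omega$, and $f_1=f$ outside $\Omega$. Also $\int f_1\,d\nu=\int(f-g)\,d\nu\le1$. So $f_1$ is admissible for $\Theta(2m)$, and
$$\nu(\Omega)\le2m,\qquad|f-f_1|\le1_\Omega/m .$$

Since $-\Delta\ge0$, we have $\|g\|_2+\|\Delta g\|_2\le2\|f-f_1\|_2\lesssim m^{-1/2}$. Lemma 5.5(b) and the Schwarz inequality on $\Omega$ give $|||hg|||\lesssim1$. By Hölder's inequality and Lemma 5.5(a),
$$\|g\|_1^2\lesssim m^{1+1/q}\mathcal N(g)=m^{1+1/q}\int g(f-f_1)\,d\nu\le m^{1/q}\|g\|_1 .$$
Thus $\|g\|_1\lesssim m^{1/q}$. Since $f=f_1-(\Delta g+g)+2g$, the claim (5.13) follows from (5.12).

As $H\ge\eta I$, every spherical cap of radius $\eta$ has $\nu$-measure at least $m_0=c\eta^{2q}$. Averaging over such a cap about a maximum point of $|v|$ gives $\|v\|_\infty\le\Theta(m_0)+c\eta$. Apply (5.13) with $m=m_0,2m_0,4m_0,\dots$, until $m$ reaches a constant $m_*$. This takes $O(\ell)$ steps and gives
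$$\|v\|_\infty\le c\eta+c\beta m_*^{-1/2}+c\beta\ell+c\,m_*^{1/q}\|v\|_\infty .$$
For a sufficiently small constant $m_*$, the last term can be absorbed on the left. ∎

**Corollary 5.1.** *Suppose that $|\int F^\flat d(S_L-S_K)|\le\beta\,|||F|||$ for all $F\in W^{2,2}$. Then*
$$d_H(K,L)\lesssim\beta\ell+\eta\ell^{q+2}.$$

*Proof.* We first show that
$$\Big|\int F^\flat d(S_K-S_{K_\eta})\Big|\lesssim\eta\ell^{q+1}|||F||| .\tag{5.14}$$
We will use only the bounds of Lemma 5.1(a) to relate $K,L$ to $h_0,h_1$. By weak continuity, we may therefore keep $h_0,h_1$ fixed and assume that $K$ and $L$ are regular. By symmetry, the integral in (5.14) then equals
$$\int_0^1\!\!\int(h_K-h_0)\operatorname{cof}\big(sD^2h_K+(1-s)H_0\big):D^2F^\flat\,dx\,ds .$$
Let $N=K+L+K_\eta+L_\eta$. By (2.2), this is at most $c\eta\ell\int|D^2F^\flat|_H\,dS_N$ in absolute value. Since $\|h_N-2h\|_\infty\lesssim\eta\ell$, Lemma 5.2 gives $S_N(Q_j)\lesssim\ell^qa_j$. Now (5.5) proves (5.14). The same estimate holds for $L$.

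By (5.4), replacing $F$ by $F^\flat$ changes $\int F\,d(S_{L_\eta}-S_{K_\eta})$ by at most $c\eta|||F|||$. Hence
$$\Big|\int F\mathcal Lu\,dx\Big|\lesssim(\beta+\eta\ell^{q+1})\,|||F||| .$$
Lemmas 5.6 and 5.1(a) finish the proof. ∎

**Proof of Theorem 3.1.** Put $\Lambda=\ell^{q+3}$, so that $\|h-2h_0\|_\infty\lesssim\Lambda\eta$. We first compare the two systems of cells, by showing that
$$\|\xi\|_{h,y}\lesssim\Lambda\|\xi\|_{h_0,y},\qquad\xi\perp y .\tag{5.15}$$
Normalize so that $\|\xi\|_{h_0,y}=\rho$, and write $\|\xi\|_{h,y}=\rho/t_0$. We may assume $t_0\le1/4$. Consider the convex function
$$\psi(t)=h(y+t\xi)+h(y-t\xi)-2h(y).$$
By (5.3) for $h_0$, we have $\psi(1)\lesssim\Lambda\eta$. For $|t|\le t_0$, (5.1) gives
$$p\,h''(y+t\xi)[\xi,\xi]\ge\frac{\rho^2}{4t_0^2}-\rho^2\ge\frac{\rho^2}{8t_0^2}.$$
So $\psi(t_0)\gtrsim\eta$, and convexity gives $\psi(1)\ge\psi(t_0)/t_0\gtrsim\eta/t_0$. This proves (5.15).

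Let $F\in W^{2,2}$. By the connection condition (2.5),
$$\int F^\flat d(S_L-S_K)=\int F^\flat(w-1)\,d\mu+\int(F^\flat-\sigma F^\flat)\,d(\mu-S_K)+\int U_\eta\,\mathcal DF^\flat\,dS_{K_\eta}.\tag{5.16}$$
We have $\mu+S_K\le2S_{K+L}$ and $\|h_{K+L}-h\|_\infty\lesssim\eta\ell$. Lemma 5.2 therefore gives $(\mu+S_K)(Q_j^*)\lesssim\ell^qa_j$ for the cells of $h$. By (5.5), the first term on the right of (5.16) is at most $c\eta\ell^q|||F|||$ in absolute value.

Since $\Lambda\tau=1/\ell$, (5.15) shows that the average defining $\sigma F^\flat(y)$ takes place inside $Q_h(y,\rho)$. This average is symmetric about $y$ in the chart. Taylor's formula and (5.3) give
$$|F^\flat(y)-\sigma F^\flat(y)|\lesssim\eta\sup_{Q_h(y,\rho)}|D^2F^\flat|_H\le\eta\sum_j1_{Q_j^*}(y)\sup_{Q_j}|D^2F^\flat|_H .$$
So the second term is also at most $c\eta\ell^q|||F|||$.

By (2.2), $|\mathcal DF^\flat|\det H_0\lesssim(|F^\flat|+|D^2F^\flat|_H)\det H$. Hence the third term is at most $c\|U_\eta\|_\infty|||F|||$. Corollary 5.1 with $\beta=c(\eta\ell^q+\|U_\eta\|_\infty)$ gives (3.1). ∎

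**Lemma 5.7.** *Let $K\in\mathcal K$. There is a constant $\alpha>0$ such that, for all $x,x',y\in\mathbb S^q$,*
$$0\le G_\eta(x,y)\lesssim(\tau\eta)^{1-q},\tag{5.17}$$
$$\int G_\eta(x,y)^2\,dS_K(y)\lesssim\ell^{q+1}\tau^{2-2q}\eta^{2-q},\tag{5.18}$$
$$|G_\eta(x,y)-G_\eta(x',y)|\lesssim(\tau\eta)^{-q}\big(|x-x'|/\eta\big)^\alpha .\tag{5.19}$$

*Proof.* In this proof, cells refer to $h_0$ and norms to $S_{K_\eta}$. We first use Stampacchia's truncation method to show that, for bounded $f\ge0$,
$$0\le\mathcal D^{-1}f\lesssim\|f\|_\infty^{1-1/q}\|f\|_1^{1/q}.\tag{5.20}$$
Write $\mathcal D^{-1}f=h_0g$. Testing (2.4) with the negative part of $g$ shows that $g\ge0$. Let $V(t)=S_{K_\eta}\{g>t\}$. Test (2.4) with $\varphi=\min((g-t)_+,s)$, where $t\ge0$ and $s>0$, and apply Lemma 5.5(a) with $L=K$. This gives
$$s\,V(t+s)^{1-1/q}\lesssim\min\big(\|f\|_1,\ \|f\|_\infty V(t)\big).$$
Put $V_i=2^{-i}\|f\|_1/\|f\|_\infty$ and $s_i=c\|f\|_\infty V_i^{1/q}$, with $c$ large. By induction, $V(s_0+\dots+s_i)\le V_i$. Thus $g\le\sum_is_i$, which is (5.20).

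By (5.2), we have $\kappa_y\lesssim\tau^{-q}/a(y)\le(\tau\eta)^{-q}$. Also $\|\kappa_y\|_1\sim1$. So (5.20) gives (5.17).

Next, fix $x$ and $t>0$. Let $Y=\{y:G_\eta(x,y)>t\}$ and $f=\int_Y\kappa_y\,dS_K(y)$. Then $\|f\|_1\lesssim S_K(Y)$. If $\kappa_y(z)\ne0$, then $y\in Q(z,\rho)$ and $a(y)\sim a(z)$. Lemmas 5.1(a) and 5.2 therefore give $\|f\|_\infty\lesssim(\ell/\tau)^q$. By (5.20),
$$t\,S_K(Y)\le\mathcal D^{-1}f(x)\lesssim(\ell/\tau)^{q-1}S_K(Y)^{1/q}.$$
Hence $S_K(Y)\lesssim(\ell/\tau)^qt^{-q/(q-1)}$. Multiply by $2t$ and integrate from $1$ to the bound in (5.17). This gives (5.18), the additional factor $\ell$ being needed only when $q=2$.

Finally, by (5.3), the equation $\mathcal DG_\eta(\cdot,y)=\kappa_y$ is, in each chart, a uniformly elliptic equation in nondivergence form. After multiplication by $\eta$, both its solution and its right side are $\lesssim(\tau\eta)^{-q}$. The interior Hölder estimate of Krylov and Safonov [9, Corollary 9.24], together with $\|\xi\|_x\lesssim|\xi|/\eta$, gives (5.19) for $|x-x'|\le c\eta$. For larger distances, (5.19) follows from (5.17). ∎

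**Proof of Theorem 3.2.** Let $\mu=\frac{\mathsf a}M\sum_j\delta_{y_j}$ and $w(y)=1-\theta\cdot y$. Then
$$U_\eta(x)=\frac{\mathsf a}M\sum_{j=1}^MG_\eta(x,y_j)-\int G_\eta(x,y)\,dS_K(y).$$
The kernel depends on $K$ but not on the sample. By (5.17), (5.18) and Bernstein's inequality [3, Section 2.8], for each $x$,
$$\mathsf{Prob}\big(|U_\eta(x)|>\eta/2\big)\le2\exp\big(-cM\eta^q\ell^{-\gamma_1}\big),\qquad\gamma_1=(2q-2)(q+4)+q+1 .$$
As in [17], we pass to the uniform norm with a net. By (5.19), there is a fixed set of at most $\eta^{-c_1}$ points on which the maximum of $|U_\eta|$ is at least $\|U_\eta\|_\infty-\eta/2$. Hence
$$\mathsf{Prob}\big(\|U_\eta\|_\infty>\eta\big)\le2\eta^{-c_1}\exp\big(-cM\eta^q\ell^{-\gamma_1}\big).\tag{5.21}$$

Consider the scales $\eta^{(i)}=2^{-i}$ for $i\ge i_0$, where $i_0$ is a large constant. Put $\ell_i=i\log2$ and $t_i=\eta^{(i)}\ell_i^{q+3}$. Let $i_1\ge i_0$ be the first index with $t_{i_1}\le\delta$, and write $\eta=\eta^{(i_1)}$ and $\ell=\ell_{i_1}$. Then $\ell\sim\log(1/\delta)$ and $\eta\gtrsim\delta\ell^{-q-3}$. We need three events.

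1. $\|U_{\eta^{(i)}}\|_\infty\le\eta^{(i)}$ for all $i_0\le i\le i_1$. Summing (5.21), this fails with probability $\lesssim\eta^{-c_1}\exp(-cM\eta^q\ell^{-\gamma_1})$.
2. The vector $\theta$ is defined and $|\theta|\le c_2\eta$, where $c_2\le1$ is a small constant. We have $\mathbb Ey_j=0$, and $\mathbb Ey_jy_j^T\gtrsim I$ by (2.1). By Hoeffding's inequality, this event fails with probability $\lesssim\exp(-cM\eta^2)$.
3. $|\int f\,d(\mu-S_K)|\le t'/2$ for all $1$-Lipschitz $f$ with $|f|\le1$, where $t'$ corresponds to $t=t_{i_0}$ in Proposition 2.1. By Hoeffding's inequality on a finite net of such functions, this fails with probability $\lesssim\exp(-cM)$.

Take $\gamma=q(q+3)+\gamma_1+1$. Since $q\ge2$, condition (3.2) with a large constant makes the sum of the three failure probabilities at most $\epsilon$.

Suppose that all three events occur. If $c_2$ is small enough, the last two events and Proposition 2.1 give $d_H(K,\widehat K_M)\le t_{i_0}$. Assume that $d_H(K,\widehat K_M)\le t_i$ for some $i_0\le i<i_1$. Theorem 3.1, applied to a translate of $\widehat K_M$, gives
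$$d_H(K,\widehat K_M)\le c\,\eta^{(i)}\ell_i^{q+2}.$$
The constant here does not depend on $i_0$. If $i_0$ was chosen so that $\ell_{i_0}\ge2c$, the right side is at most $t_{i+1}$. By induction, $d_H(K,\widehat K_M)\le t_{i_1}\le\delta$. ∎

In the two lower bounds we use the fact that $d_H(K,L)=\|h_K-h_L\|_\infty$ for origin-symmetric bodies. Indeed, adding an odd function cannot reduce the uniform norm of an even function.

**Proof of Theorem 3.3.** For a vertex $v$ of the cube $C=[-1,1]^{q+1}$, let
$$K_v=\big\{y\in C:\ |y\cdot v|/|v|\le|v|-3\delta\big\}.$$
Choose vertices $v$ and $v'\ne\pm v$. For small $\delta$, the bodies $K_v$ and $K_{v'}$ belong to $\mathcal K$ and have the same surface area. They satisfy $d_H(K_v,K_{v'})\ge3\delta$.

Each facet of $C$ contains exactly one of $\pm v$ and exactly one of $\pm v'$. So the two laws of a sampled normal agree on the facet normals of $C$, which carry probability at least $1-c\delta^q$. The laws of the whole sample therefore agree on an event of probability at least $(1-c\delta^q)^M$.

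No output is within $\delta$ of both bodies. Hence the two failure probabilities add up to at least $(1-c\delta^q)^M\ge\exp(-2cM\delta^q)$. ∎

**Proof of Theorem 4.1.** (a) We may assume that $\varepsilon<1$ and that $n$ is large. Jackson's theorem on the sphere says that a function $F\in C^m$ is uniformly within $cn^{-m}\|F\|_{C^m}$ of a polynomial of degree at most $n$. Therefore
$$\Big|\int F\,d(S_L-S_K)\Big|\lesssim n^{-m}\|F\|_{C^m}.\tag{5.22}$$
The case $m=1$ and Proposition 2.1 show that $\|h_K-h_L\|_\infty\le\delta_0$ after a translation of $L$.

Take $p=\lfloor n^{1-\varepsilon/2}\rfloor$ and $m\ge2(q+1)/\varepsilon$. By (5.22) and (5.6),
$$\Big|\int F^\flat d(S_L-S_K)\Big|\lesssim n^{-m}\eta^{-m-q}\,|||F|||\le\eta\,|||F||| .$$
Corollary 5.1 gives $d_H(K,L)\lesssim\eta\ell^{q+2}\lesssim n^{-1+\varepsilon}$.

(b) Let $\mathcal F_n(t)=\sum_{|j|<n}(1-|j|/n)e^{ijt}$ be the Fejér kernel. Let $P_\pm$ be the origin-symmetric planar convex bodies whose radii of curvature, as functions of the normal angle, are
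$$f_\pm(t)=1+\tfrac12\mathcal F_n(2t)\,(1\pm\sin4nt).$$
They are mirror images, so they have equal areas. Each contains the unit disc and has perimeter $3\pi$. Thus the prisms $K_\pm=P_\pm\times[-1,1]^{q-1}$ belong to $\mathcal K$.

The measure $S_{K_+}-S_{K_-}$ lives on a great circle and has density $2^{q-1}\mathcal F_n(2t)\sin4nt$ there. All frequencies of this density lie between $2n$ and $6n$ in absolute value. So the surface tensors of rank at most $n$ agree.

The difference $g=h_{P_+}-h_{P_-}$ is a trigonometric polynomial of degree at most $6n$, and $g''+g=\mathcal F_n(2t)\sin4nt$. At $t=\pi/(8n)$ the right side is $\gtrsim n$. Bernstein's inequality for derivatives gives $(1+36n^2)\|g\|_\infty\gtrsim n$. Hence $d_H(K_+,K_-)\gtrsim1/n$. ∎

## 6 Conclusions

Stability estimates for Minkowski's problem describe the worst perturbation of a given size. Errors caused by sampling, or by discarding high moments, are much less harmful than this. We have measured their effect by combining smoothing, a non-symmetric kernel and concentration with estimates for the secant operator. The outcome is as follows.

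- To recover a convex body in $\mathbb R^{q+1}$ within $\delta$, with small failure probability $\epsilon$, about $\delta^{-q}\log(1/\epsilon)$ random normals are necessary. This number is sufficient up to a power of $\log(1/\delta)$.
- The Minkowski polytope of the balanced empirical measure attains this bound.
- The supremum of the exponents for reconstruction from surface tensors is $1$ in every dimension $q+1\ge3$.

We have not determined the correct power of the logarithm in Theorem 3.2, nor whether $\varepsilon=0$ is allowed in Theorem 4.1(a). It would also be of interest to find the optimal rates for the volume of the symmetric difference, and for normals observed with noise.

## List of symbols

| Symbol | Meaning |
|---|---|
| $\mathcal K$, $d_H$ | class of bodies and Hausdorff distance modulo translations, Section 2.1 |
| $h_K$, $S_K$ | support function and surface area measure |
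| $D^2F$, $\mathsf{Det}$ | restricted Hessian and mixed discriminant, Section 2.1 |
| $\eta$, $p$, $\ell$, $\tau$ | scale, $1/\eta$, $\log(1/\eta)$ and $\ell^{-q-4}$ |
| $K_\eta$ | smoothed body, Definition 2.1 |
| $Q(x,t)$, $a(x)$ | cell and its natural mass, Section 2.2 and (5.2) |
| $\mathcal D$, $\sigma$, $G_\eta$ | elliptic operator, local average and kernel, Section 2.3 |
| $U_\eta$, $\widehat K_M$ | network error and estimator, Section 3 |
| $F^\flat$ | regularized test function, Lemma 5.3 |
| $\mathcal L$, $\Delta$, $\nu$, $\mathcal E$, $\mathcal N$ | secant operator and related objects, before Lemma 5.5 |
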